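# Nested Multilevel Monte Carlo with Biased Sampling at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing $U_0=\mathsf E[\max\{\mathsf E[X\mid Y],\pi(Y)\}]$ to root mean square error $\varepsilon$ when only biased approximations of $X$ and $Y$ can be sampled. At Euler–Maruyama convergence rates, Haji-Ali and Spence bound this cost by order $\varepsilon^{-2}|\log\varepsilon|^3$, assuming a margin condition and a moment of order greater than two. We improve their theorem in two ways. Under their hypotheses, the cost falls to order $\varepsilon^{-2}|\log\varepsilon|^2$, as for an expectation without nesting. With no margin condition and only second moments, order $\varepsilon^{-2}|\log\varepsilon|^3$ is still attainable. Both rates are optimal among all adaptive algorithms using the same samplers. Under a margin condition, the bound $\varepsilon^{-2}|\log\varepsilon|^2$ also holds for Bermudan options with any fixed number of exercise dates.

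**AMS Subject Classification:** 65C05, 62P05, 65Y20

## 1 Introduction

This paper determines the cost of estimating
$$
U_0=\mathsf E[\max\{U_1(Y),\pi(Y)\}],\qquad U_1(Y)=\mathsf E[X\mid Y], \tag{1}
$$
where $X\in\mathbb R$ and $Y\in\mathbb R^d$ must both be approximated and $\pi$ is a known payoff. The standard example is an option with one early exercise date, written on the solution of a stochastic differential equation (SDE). Expected shortfall calculations have the same structure.

With exact samples, antithetic multilevel Monte Carlo (MLMC) reaches root mean square (RMS) error $\varepsilon$ at cost of order $\varepsilon^{-2}$ [4, 8, 9]. This uses a *margin condition*, which limits the probability that $U_1(Y)$ is close to $\pi(Y)$. Approximations that converge quickly can be debiased by randomisation [10, 16]. Slower approximations were treated by Haji-Ali and Spence [11]. Let $\beta,\theta\ge1$ be the mean square convergence rates of the inner and outer approximations. Their Theorem 3.10 assumes a margin condition and a moment of order $q>2$. It gives cost $O(\varepsilon^{-2})$ if $\beta,\theta>1$, and $O(\varepsilon^{-2}|\log\varepsilon|^3)$ otherwise. The second case includes the Euler–Maruyama scheme, and we know of no later improvement to it. Deeper nesting is left to future work in [11], and the recursive estimators of [17, 18, 19] assume exact samples.

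For exact samples without a margin condition, matching upper and lower bounds at a kink are due to Dewasurendra [6]. We rely on the account of that work given by Nguyen [15], who develops it further.

Our results give the following optimal orders of the cost under biased sampling.

| Hypotheses | $\beta,\theta>1$ | $\beta>1,\ \theta=1$ | $\beta=1$ |
|---|---|---|---|
| Margin condition and $q>2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^2$ | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^2$ |
| Second moments only | $\varepsilon^{-2}\lvert\log\varepsilon\rvert$ | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^2$ | $\varepsilon^{-2}\lvert\log\varepsilon\rvert^3$ |

The top-left entry is already attained in [11]. The bottom-left entry includes exact sampling as a special case, for which we claim no novelty. The contributions are as follows.

1. Section 3.1 proves the upper bounds in the first row, under hypotheses implied by those of [11]. The estimator separates the refinement of the samples from the refinement of the exercise decision.
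2. Section 3.2 proves the upper bounds in the second row, using sequential decisions.
3. Section 4 proves a matching lower bound for every entry.
4. Section 5 shows that, under a margin condition, further exercise dates add no further logarithms.

## 2 Approximate Nested Sampling

We use the sampling framework of [11]. The variable $Y$ and its approximations $Y_0,Y_1,\dots$ generate a $\sigma$-algebra $\mathcal G$. The random functions $X(y)$, $X_k(y)$ and $\Delta_kX(y)$ are driven by an inner noise independent of $\mathcal G$, and $X=X(Y)$. With $u_k(y)=\mathsf E[X_k(y)]$ and $u_{-1}=0$, the corrections satisfy
$$
\mathsf E[\Delta_kX(y)]=u_k(y)-u_{k-1}(y).
$$

Two kinds of call are available.

- An *outer call* at level $\ell$ costs $2^\ell$. It returns an independent copy of $(Y_\ell,Y_{\ell-1})$, or of $Y_0$ if $\ell=0$.
- An *inner call* at level $k$ costs $2^k$. It draws a fresh inner noise and returns $X_k$ and $\Delta_kX$ at one or two chosen points.

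We write $\|\cdot\|_p$ for the $L^p$ norm and $x^+=\max\{x,0\}$, and take $\varepsilon\le1/2$. The symbol $\lesssim$ hides factors depending only on the constants in the assumptions in force. Put
$$
Z=U_1(Y)-\pi(Y),\qquad Z_\ell=u_\ell(Y_\ell)-\pi(Y_\ell),
$$
so that $U_0=\mathsf E[\pi(Y)+Z^+]$. In the next two assumptions, the bounds are required for all $k,\ell\ge0$ and all $Y'\in\{Y,Y_0,Y_1,\dots\}$.

**Assumption 2.1.** We have $X_k(Y)\to X(Y)$ in $L^2$. For some $a>0$ and $\beta,\theta\ge1$, we have $\|\pi(Y)\|_2\le a$ and
$$
\begin{aligned}
\|\Delta_kX(Y')\|_2&\le a2^{-\beta k/2},\\
\|\pi(Y_\ell)-\pi(Y)\|_2+\|X_k(Y_\ell)-X_k(Y)\|_2&\le a2^{-\theta\ell/2},\\
\|\Delta_kX(Y_{\ell+1})-\Delta_kX(Y_\ell)\|_2&\le a2^{-\theta\ell/2}.
\end{aligned}
$$

**Assumption 2.2.** For some $q>2$, $\lambda\ge0$ and $\nu>0$,
$$
\begin{aligned}
\|\Delta_kX(Y')\|_q&\le a(k+1)^\lambda2^{-k/2},\\
\|\pi(Y_\ell)-\pi(Y)\|_q+\|X_k(Y_\ell)-X_k(Y)\|_q&\le a2^{-\ell/2},\\
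\mathsf P[|Z|\le x]&\le ax^\nu\quad\text{for all }x>0.
\end{aligned}
$$

The hypotheses of [11, Theorem 3.10] imply both assumptions, with $\beta=\beta_2$, $\theta=\theta_2$, $\lambda=\lambda_q/q$ and $\nu=1$.

Set $\gamma=\min\{\beta,\theta\}$. Since $U_1(Y)-u_\ell(Y)=\sum_{k>\ell}\mathsf E[\Delta_kX(Y)\mid\mathcal G]$, the triangle and Jensen inequalities give
$$
\|Z_\ell-Z\|_2\lesssim2^{-\gamma\ell/2},\qquad \|Z_\ell-Z\|_q\lesssim(\ell+1)^\lambda2^{-\ell/2}. \tag{2}
$$
Only the second bound needs Assumption 2.2.

As in [11], we estimate $Z_\ell$ by an inner MLMC sum
$$
\widehat Z_\ell=\sum_{k=0}^\ell\frac1{N_{\ell,k}}\sum_{i=1}^{N_{\ell,k}}\Delta_kX^{(i)}(Y_\ell)-\pi(Y_\ell), \tag{3}
$$
with independent inner noises for all pairs $(k,i)$. Thus $\mathsf E[\widehat Z_\ell\mid\mathcal G]=Z_\ell$. For conditionally independent and conditionally centred variables $\xi_i$, the Burkholder and Minkowski inequalities give
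$$
\Big\|\sum_i\xi_i\Big\|_q^2\lesssim\sum_i\|\xi_i\|_q^2. \tag{4}
$$
We also use the following form of the MLMC complexity theorem [5, 7].

**Lemma 2.3.** Let $b\ge b'>0$ be fixed. Suppose $\mathsf E[\Delta_\ell^2]\lesssim2^{-b\ell}$ and that $\Delta_\ell$ can be sampled at cost $\lesssim K2^{b'\ell}$. Then $\sum_{\ell\ge0}\mathsf E[\Delta_\ell]$ can be estimated with RMS error $\varepsilon$ at cost $\lesssim K\varepsilon^{-2}$ if $b>b'$, and at cost $\lesssim K\varepsilon^{-2}|\log\varepsilon|^2$ if $b=b'$.

*Proof.* Truncate at a level $L$ with $2^{bL}\asymp\varepsilon^{-2}$ and bias at most $\varepsilon/2$. Let $s=\sum_{\ell\le L}2^{(b'-b)\ell/2}$, and average $\lceil C\varepsilon^{-2}s2^{-(b+b')\ell/2}\rceil$ independent samples at level $\ell$. For a large constant $C$, the variance is at most $\varepsilon^2/2$. The cost is $\lesssim K(\varepsilon^{-2}s^2+2^{b'L})$. ∎

### 2.1 Split Multilevel Difference

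A *decision* at level $\ell$ is a variable $\delta_\ell\in\{0,1\}$ computed from $Y_\ell$ and fresh randomness. The value $1$ means that $X$ is preferred to $\pi(Y)$. Define
$$
D_\ell=\mathsf E[\delta_\ell\mid\mathcal G],\qquad F_\ell=\mathsf E[\pi(Y_\ell)+D_\ell Z_\ell].
$$
Valuing a decision on independent samples is a classical device [3], and a telescoping sum over exercise rules is used in [2]. Here we use one decision for both the fine and the coarse sample. With inner noise independent of the decisions, let $A_0=(1-\delta_0)\pi(Y_0)+\delta_0\Delta_0X(Y_0)$ and, for $\ell\ge1$,
$$
\begin{aligned}
A_\ell={}&(1-\delta_{\ell-1})\big(\pi(Y_\ell)-\pi(Y_{\ell-1})\big)\\
&+\delta_{\ell-1}\big(\Delta_\ell X(Y_\ell)+X_{\ell-1}(Y_\ell)-X_{\ell-1}(Y_{\ell-1})\big).
\end{aligned}
$$
The two values of $X_{\ell-1}$ come from the same call. Apart from the decision, $A_\ell$ costs $O(2^\ell)$.

**Lemma 2.4.** Under Assumption 2.1, for any decisions, we have $\mathsf E[A_\ell^2]\lesssim2^{-\gamma\ell}$, $F_0=\mathsf E[A_0]$, and
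$$
F_\ell-F_{\ell-1}=\mathsf E[A_\ell]+\mathsf E[(D_\ell-D_{\ell-1})Z_\ell], \tag{5}
$$
$$
|U_0-F_\ell|\lesssim2^{-\ell/2}+\mathsf E\big[|Z|\,|D_\ell-\mathbf 1_{Z>0}|\big]. \tag{6}
$$

*Proof.* The moment bound follows directly from Assumption 2.1. Conditioning on $\mathcal G$ gives $\mathsf E[A_0]=F_0$ and
$$
\mathsf E[A_\ell\mid\mathcal G]=\pi(Y_\ell)-\pi(Y_{\ell-1})+D_{\ell-1}(Z_\ell-Z_{\ell-1}),
$$
which proves (5). For (6), write $Z^+-D_\ell Z_\ell=Z(\mathbf 1_{Z>0}-D_\ell)+D_\ell(Z-Z_\ell)$ and use (2). ∎

The noise of the inner estimator (3) therefore has no effect on the bound for $A_\ell$. It matters only through the last term of (5), that is, when the decision changes.

## 3 Split Multilevel Monte Carlo

### 3.1 With a Margin Condition

The margin condition makes changes of decision rare. The next lemma is a standard way to express this; compare [1] and [11, Lemma A.1].

**Lemma 3.1.** Suppose $\mathsf P[|Z|\le x]\le ax^\nu$ for all $x>0$. Let $q>2$ and $c=\nu(q-2)/(q+\nu)$. For nonnegative random variables $\mathcal E,\mathcal E'\in L^q$,
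$$
\mathsf E[\mathcal E^2\mathbf 1_{|Z|\le\mathcal E'}]\lesssim\|\mathcal E\|_q^2\,\|\mathcal E'\|_q^{c}.
$$

*Proof.* For every $x>0$, we have $\mathsf P[|Z|\le\mathcal E']\le ax^\nu+x^{-q}\|\mathcal E'\|_q^q$. Optimising over $x$ bounds this probability by $(a+1)\|\mathcal E'\|_q^{q\nu/(q+\nu)}$. Now apply Hölder's inequality with exponents $q/2$ and $q/(q-2)$. ∎

In (3), take $N_{\ell,k}=\lceil2^{\ell-k}/(\ell+1)\rceil$, so that the inner calls cost at most $3\cdot2^\ell$. Let $\widehat Z'_\ell$ denote a conditionally independent copy of $\widehat Z_\ell$, and define
$$
\delta_\ell=\mathbf 1\{\widehat Z'_\ell>0\},\qquad B_\ell=(\delta_\ell-\delta_{\ell-1})\widehat Z_\ell,\qquad B_0=0.
$$

**Theorem 3.2.** Under Assumptions 2.1 and 2.2, MLMC with corrections $A_\ell+B_\ell$ estimates $U_0$ with RMS error $\varepsilon$ at a deterministic cost
$$
\mathrm{Cost}\lesssim\varepsilon^{-2}\begin{cases}1&\beta,\theta>1,\\ |\log\varepsilon|^2&\text{otherwise.}\end{cases}
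$$

*Proof.* By (4),
$$
\|\widehat Z_\ell-Z_\ell\|_q^2\lesssim\sum_{k\le\ell}(\ell+1)2^{k-\ell}(k+1)^{2\lambda}2^{-k}.
$$
Together with (2), this gives $\|\widehat Z_\ell-Z\|_q\lesssim(\ell+1)^{\lambda+1}2^{-\ell/2}$.

Let $\mathcal E$ be the largest of $|\widehat Z_\ell-Z|$, $|\widehat Z'_\ell-Z|$ and $|\widehat Z'_{\ell-1}-Z|$. If $|Z|>\mathcal E$, the two decisions agree. Hence $|B_\ell|\le2\mathcal E\mathbf 1_{|Z|\le\mathcal E}$, and Lemma 3.1 yields
$$
\mathsf E[B_\ell^2]\lesssim(\ell+1)^{(\lambda+1)(2+c)}2^{-(1+c/2)\ell}\lesssim2^{-(1+c/4)\ell}.
$$
Since $|Z|\,|\delta_\ell-\mathbf 1_{Z>0}|\le|\widehat Z'_\ell-Z|$, inequality (6) shows that $F_\ell\to U_0$. By (5), $\sum_\ell\mathsf E[A_\ell+B_\ell]=U_0$. Apply Lemma 2.3 with $K=1$, $b'=1$ and $b=\min\{\gamma,1+c/4\}$. ∎

### 3.2 Without a Margin Condition

From here to the end of the section, only Assumption 2.1 is imposed. If $Z$ has an atom at zero, the decisions above may change with probability of order one at every level. We replace them by decisions that, on average, change only $O(1)$ times over all levels together. They use a random walk that abandons unpromising cases early, in the manner of Lee and Valiant [14].

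Fix an integer $L\ge1$. A *$\rho$-vote* equals $+1$ with probability $\rho$ and $-1$ otherwise. A *$\rho$-walk* is the sequence of partial sums of independent $\rho$-votes. It *survives* if its first $L$ values are positive. Let $g(\rho)$ be the probability of survival.

**Lemma 3.3.** We have $g(\rho)\le\rho$ and $1-g(\rho)\le2(1-\rho)$. Given independent $\rho$-votes and $\rho'$-votes, with $\rho,\rho'$ unknown, one can sample a variable $\Gamma(\rho,\rho')\in\{0,1,2\}$ such that
$$
\mathsf E[\Gamma]=g(\rho)(1-g(\rho')),\qquad\mathsf P[\Gamma\ne0]\le\rho(1-\rho').
$$
The number $N$ of votes used satisfies
$$
\mathsf E[N+L\mathbf 1_{\Gamma\ne0}]\le10+3L(1-\rho')\mathbf 1_{\rho>2/5}. \tag{7}
$$

*Proof.* Survival requires a positive first step, so $g(\rho)\le\rho$. A path that returns to zero has made equally many steps of each sign, so reflecting it up to its first return preserves its probability. Therefore
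$$
1-g(\rho)=\mathsf P[\text{first step is }-1]+\mathsf P[\text{first step is }-1\text{ and the walk visits }0\text{ by step }L]. \tag{8}
$$
This gives the second inequality. Sample $\Gamma$ as follows.

1. Draw the first step of a $\rho'$-walk. If it is $+1$, return $0$.
2. Run a $\rho$-walk for at most $L$ steps. Return $0$ as soon as it is nonpositive.
3. Continue the $\rho'$-walk to step $L$. Return $2$ if it visits zero, and $1$ otherwise.

By (8), $\Gamma$ has the stated mean. Also $\mathsf P[\Gamma\neq0]=g(\rho)(1-\rho')$. The left side of (7) is always at most $1+3L(1-\rho')$.

If $\rho\le2/5$, the walk in step 2 has mean length at most $1+\rho/(1-2\rho)\le3$. Markov's inequality then gives $g(\rho)\le3/L$. In this case the left side of (7) is at most $1+3+2Lg(\rho)\le10$. ∎

We now build the votes. For $0\le k\le\ell\le L$, set
$$
\zeta=\frac{1+\beta}2,\qquad\Lambda=\sum_{j=0}^L2^{(1-\beta)j/2},\qquad n_{\ell,k}=\frac{2^{\ell-\zeta k}}\Lambda,\qquad h_\ell=\Lambda2^{-\ell/2}.
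$$
Thus $\Lambda=L+1$ if $\beta=1$, and $1\le\Lambda\lesssim1$ if $\beta>1$. Use $N_{\ell,k}=\lceil n_{\ell,k}\rceil$ in (3). The inner calls again cost at most $3\cdot2^\ell$.

Given $Y_\ell$, a *vote at level $\ell$* draws four independent copies of $\widehat Z_\ell+h_\ell G$, where $G$ is an independent standard normal variable. The vote is $+1$ if at least three copies are positive, and $-1$ otherwise. Conditionally on $\mathcal G$, it is a $\rho_\ell$-vote with
$$
\rho_\ell=4p_\ell^3-3p_\ell^4,\qquad p_\ell=\mathsf E[\Phi(\widehat Z_\ell/h_\ell)\mid\mathcal G],
$$
where $\Phi$ is the standard normal distribution function. Let $\delta_\ell$ indicate survival of a walk of these votes, so that $D_\ell=g(\rho_\ell)$.

We will repeatedly use the fact that a positive geometric sequence $(t_j)$ with ratio at least $\sqrt2$ satisfies
$$
\sum_j\min\{t_j,1/t_j\}\le7. \tag{9}
$$

**Lemma 3.4.** Suppose that $\beta=1$ or $\gamma>1$. There is a $\mathcal G$-measurable variable $\Sigma\ge1$, with $\mathsf E[\Sigma]\lesssim1$ uniformly in $L$, for which the following statements hold. Write $x_\ell=Z/h_\ell$ and $\kappa_\ell=\min\{1,\Sigma^2/x_\ell^4\}$ for $0\le\ell\le L$, with $\kappa_\ell=1$ if $Z=0$.

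- (a) $\mathsf E[(\widehat Z_\ell-Z)^2\mid\mathcal G]\le2(\Sigma-1)h_\ell^2$, and $\sum_{\ell\le L}(Z_\ell-Z)^2/h_\ell^2\le\Sigma$.
- (b) $|\rho_\ell-\mathbf 1_{Z>0}|\le24\kappa_\ell$.
- (c) The number of levels with $x_\ell\le1/60$ and $\rho_\ell>2/5$ is $\lesssim\Sigma$.

*Proof.* We compare all levels at the single point $Y_L$, which is needed only for the analysis. Using the same inner noises as in (3), define
$$
\xi_k^{(i)}=\Delta_kX^{(i)}(Y_L)-\mathsf E[\Delta_kX(Y_L)\mid\mathcal G],\qquad W_\ell=\sum_{k\le\ell}\sum_{i\le N_{\ell,k}}\frac{\xi_k^{(i)}}{N_{\ell,k}h_\ell}.
$$
Define $r_\ell$ by $\widehat Z_\ell/h_\ell=x_\ell+W_\ell+r_\ell$, and put
$$
\eta_\ell^2=\mathsf E[r_\ell^2\mid\mathcal G],\qquad\sigma^2=\frac1\Lambda\sum_{k\le L}2^{\zeta k}\mathsf E[\xi_k^2\mid\mathcal G],\qquad\Sigma=1+\sigma^2+\sum_{\ell\le L}\eta_\ell^2.
$$
Since $\zeta-\beta=(1-\beta)/2$, we have $\mathsf E[\sigma^2]\le a^2$.

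The variable $h_\ell r_\ell$ equals $Z_\ell-Z$ plus $\ell+1$ conditionally independent, centred averages of differences $\Delta_kX(Y_\ell)-\Delta_kX(Y_L)$. Summing the last bound in Assumption 2.1 over levels shows that each difference has $L^2$ norm $\lesssim2^{-\theta\ell/2}$. With (2), we obtain
$$
\sum_{\ell\le L}\mathsf E[\eta_\ell^2]\lesssim\Lambda^{-2}\sum_{\ell\le L}(\ell+1)2^{(1-\gamma)\ell}\lesssim1.
$$
The last step holds because either $\Lambda=L+1$ or $\gamma>1$. Hence $\mathsf E[\Sigma]\lesssim1$.

(a) Since $n_{\ell,k}h_\ell^2=\Lambda2^{-\zeta k}$, we have $\mathsf E[W_\ell^2\mid\mathcal G]\le\sigma^2$. This gives the first bound. The second follows from $(Z_\ell-Z)/h_\ell=\mathsf E[r_\ell\mid\mathcal G]$.

(b) The claim is trivial if $Z=0$. Otherwise, (a) and Chebyshev's inequality show that $\widehat Z_\ell+h_\ell G$ has the wrong sign with conditional probability at most $2\Sigma/x_\ell^2$. A wrong vote needs at least two wrong signs among four. Its probability is therefore at most $6(2\Sigma/x_\ell^2)^2$.

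(c) Apply Lemma A.1 conditionally on $\mathcal G$, and use $N_{\ell,k}\ge n_{\ell,k}$. This gives
$$
\Big|\mathsf E[\Phi(W_\ell)\mid\mathcal G]-\frac12\Big|\le e_\ell:=\sum_{k\le\ell}\mathsf E\Big[\min\Big\{\frac{|\xi_k|}{h_\ell},\frac{|\xi_k|^3}{n_{\ell,k}^2h_\ell^3}\Big\}\Bigm|\mathcal G\Big].
$$
For $\xi_k\ne0$, the minimum equals
$$
\Lambda^{-1}2^{\zeta k}\xi_k^2\min\{t_\ell,1/t_\ell\},\qquad t_\ell=2^{\ell/2-\zeta k}/|\xi_k|.
$$
By (9), $\sum_{\ell\le L}e_\ell\le7\sigma^2$.

Since $\Phi$ is increasing and 1-Lipschitz, $p_\ell\le\frac12+x_\ell^++\eta_\ell+e_\ell$. If $x_\ell,\eta_\ell,e_\ell$ are all at most $1/60$, then $p_\ell\le0.55$, and so $\rho_\ell<0.391$. Each level counted in (c) thus has $\eta_\ell>1/60$ or $e_\ell>1/60$. There are at most $3600\Sigma+420\Sigma$ such levels. ∎

For $1\le\ell\le L$, we now define $B_\ell$ as follows. Make one outer call. With fresh votes at levels $\ell$ and $\ell-1$, sample
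$$
Q_\ell=\Gamma(\rho_\ell,\rho_{\ell-1})-\Gamma(\rho_{\ell-1},\rho_\ell).
$$
Set $B_\ell=Q_\ell\overline Z_\ell$, where $\overline Z_\ell$ is the average of $L$ fresh copies of $\widehat Z_\ell$ at the same $Y_\ell$. This average is computed only if $Q_\ell\ne0$.

**Proposition 3.5.** If $\beta=1$ or $\gamma>1$, then $\mathsf E[B_\ell]=\mathsf E[(D_\ell-D_{\ell-1})Z_\ell]$ and
$$
\sum_{\ell=1}^Lh_\ell^{-2}\,\mathsf E[B_\ell^2]\lesssim1,\qquad\sum_{\ell=1}^L2^{-\ell}\,\mathsf E[\mathrm{Cost}(B_\ell)]\lesssim L.
$$

*Proof.* Lemma 3.3 gives
$$
\mathsf E[Q_\ell\mid\mathcal G]=D_\ell(1-D_{\ell-1})-D_{\ell-1}(1-D_\ell)=D_\ell-D_{\ell-1},
$$
which proves the formula for the mean.

Next, $|Q_\ell|\le2$ and $\kappa_{\ell-1}\le4\kappa_\ell$. Lemmas 3.3 and 3.4(b) therefore give $\mathsf E[Q_\ell^2\mid\mathcal G]\lesssim\kappa_\ell$, whatever the sign of $Z$. By Lemma 3.4(a),
$$
h_\ell^{-2}\mathsf E[B_\ell^2\mid\mathcal G]\lesssim x_\ell^2\kappa_\ell+\frac{(Z_\ell-Z)^2}{h_\ell^2}+\frac\Sigma L.
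$$
For $Z\neq0$, the first term equals $\Sigma\min\{x_\ell^2/\Sigma,\Sigma/x_\ell^2\}$, so its sum over $\ell$ is at most $7\Sigma$ by (9). The other two terms each sum to at most $\Sigma$. Taking expectations proves the second moment bound.

By (7), the conditional expected cost of $B_\ell$ is $\lesssim2^\ell(1+Lb_\ell)$, where
$$
b_\ell=(2-\rho_\ell-\rho_{\ell-1})\,\mathbf 1\{\max\{\rho_\ell,\rho_{\ell-1}\}>2/5\}.
$$
If $x_\ell\le1/60$, then also $x_{\ell-1}\le1/60$. By Lemma 3.4(c), these levels contribute $\lesssim\Sigma$ to $\sum_\ell b_\ell$. If $x_\ell>1/60$, then $Z>0$, and Lemma 3.4(b) gives $b_\ell\le120\kappa_\ell\le120\Sigma/x_\ell^2$. These bounds form a geometric series with sum $\lesssim\Sigma$. Hence $\sum_\ell\mathsf E[b_\ell]\lesssim1$. ∎

**Theorem 3.6.** Under Assumption 2.1 alone, $U_0$ can be estimated with RMS error $\varepsilon$ and
$$
\mathsf E[\mathrm{Cost}]\lesssim\varepsilon^{-2}\begin{cases}|\log\varepsilon|&\beta,\theta>1,\\ |\log\varepsilon|^2&\beta>1,\ \theta=1,\\ |\log\varepsilon|^3&\beta=1.\end{cases}
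$$

*Proof.* First let $\beta=1$ or $\gamma>1$. Lemmas 3.3 and 3.4(b) give
$$
|Z|\,|D_L-\mathbf 1_{Z>0}|\le48|Z|\kappa_L\le48h_L\sqrt\Sigma.
$$
By (6), $|U_0-F_L|\le Ch_L$ with $C$ independent of $L$. Choose the smallest $L\ge1$ for which $Ch_L\le\varepsilon/3$. Then $L\lesssim|\log\varepsilon|$ and $2^L\lesssim\Lambda^2\varepsilon^{-2}$. By (5),
$$
F_L=\sum_{\ell=0}^L\mathsf E[A_\ell]+\sum_{\ell=1}^L\mathsf E[B_\ell].
$$

A sample of $A_\ell$ costs $\lesssim L2^\ell$. Lemma 2.3, with $K=L$, $b=\gamma$ and $b'=1$, estimates the first sum with RMS error $\varepsilon/3$ within the stated cost.

For the second sum, average $\lceil C'\varepsilon^{-2}h_\ell^2\rceil$ independent samples of $B_\ell$ at each level. By Proposition 3.5, the variance is at most $\varepsilon^2/9$ for a large constant $C'$. The expected cost is at most
$$
(C'\varepsilon^{-2}\Lambda^2+2^L)\sum_{\ell=1}^L2^{-\ell}\mathsf E[\mathrm{Cost}(B_\ell)]\lesssim\varepsilon^{-2}\Lambda^2L.
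$$
This proves the first and third cases.

Finally, let $\beta>1=\theta$. Then $\|\widehat Z_\ell-Z_\ell\|_2\le ah_\ell\lesssim2^{-\ell/2}$. Thus $P_\ell=\pi(Y_\ell)+\widehat Z_\ell^+$ satisfies $\|P_\ell-\pi(Y)-Z^+\|_2\lesssim2^{-\ell/2}$. Choose $L$ so that the bias of $P_L$ is at most $\varepsilon/2$. Apply Lemma 2.3 with $b=b'=1$ to $P_\ell-P_{\ell-1}$ for $\ell\le L$, where $P_{-1}=0$. ∎

## 4 Lower Bounds

An algorithm may now choose each call, and the time to stop, from all earlier replies and a private random seed. It knows $\pi$ and the constants in the assumptions. Fix $\beta,\theta,q,\lambda,\nu$, and let $a$ exceed a sufficiently large constant depending only on $q$.

Consider an algorithm with RMS error at most $\varepsilon$ and expected cost at most $\mathcal C$ on every problem in a given class. Halt it before its cost would exceed $16\mathcal C$. The *record* consists of its seed and everything revealed up to that point. It contains a bounded number of calls.

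**Lemma 4.1.** Take two probability distributions on the class. Suppose that the means of $U_0$ under them differ by $16\varepsilon$, and that $U_0$ has standard deviation at most $\varepsilon$ under each. Then the resulting laws $\mathsf P_0,\mathsf P_1$ of the record satisfy $\mathrm{KL}(\mathsf P_0\|\mathsf P_1)\ge1$.

*Proof.* Under either distribution, the output of the full algorithm is within $2\varepsilon$ of the corresponding mean in $L^2$. Choosing the nearer mean is therefore wrong with probability at most $1/16$. The run is halted early with probability at most $1/16$. So a test based on the record has both error probabilities at most $1/8$, and the total variation distance is at least $3/4$. Pinsker's inequality completes the proof. ∎

The hard problems spread the conditional mean evenly over $m$ inner levels. Let $Y=Y_\ell$ be uniform on $\{1,\dots,n\}$, and let $\pi$ be the constant $0$ or $-1$. For a function $z$ with $|z|\le\sqrt\varepsilon$ and independent standard normal variables $G_i(y)$, put
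$$
\Delta_iX(y)=\begin{cases}z(y)/m+2^{-i/2}G_i(y)&i<m,\\0&i\ge m,\end{cases}\qquad X_k=\sum_{i\le k}\Delta_iX,\qquad X=X_{m-1}. \tag{10}
$$
These functions are zero outside $\{1,\dots,n\}$. Take $m=1$ if $\beta>1$, and $m=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ if $\beta=1$. Then $U_1=z$. For small $\varepsilon$ we have $|z|\le2^{-m}$, so Assumption 2.1 and the two moment bounds in Assumption 2.2 hold.

Let an inner call at level $k$ reveal all of $\Delta_0X(y),\dots,\Delta_kX(y)$ at each of its points. This only adds information. Summing over the revealed values $O$ of the variables $\Delta_iX(y)$ with $i<m$, define
$$
H_y=\sum\frac{2^iO}m,\qquad I_y=\sum\frac{2^i}{m^2}.
$$
Relative to $z\equiv0$, the record has density
$$
\prod_y\exp\big(z(y)H_y-z(y)^2I_y/2\big),\qquad\text{and}\qquad\sum_yI_y\le64\,\mathcal C/m^2. \tag{11}
$$
The second statement holds because a call of cost $2^k$ adds at most $2^{k+2}/m^2$ to the sum.

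The proof below uses signed means at many scales, as in the exact-sampling lower bounds of [6, 15]. Its decomposition over scenarios follows [14]. Construction (10) multiplies the resulting bound by $m^2$.

**Theorem 4.2.** For all sufficiently small $\varepsilon$, the bound of Theorem 3.2 is optimal, up to a constant factor, over problems satisfying Assumptions 2.1 and 2.2. The bound of Theorem 3.6 is optimal in the same sense over problems satisfying Assumption 2.1.

*Proof.* **With the margin condition.** In (10), take $n=1$, $\pi=-1$ and $z\in\{0,16\varepsilon\}$. Then $Z\ge1$, so the margin condition holds. By (11) and Lemma 4.1,
$$
1\le\mathrm{KL}(\mathsf P_0\|\mathsf P_1)=128\varepsilon^2\,\mathsf E_{\mathsf P_0}[I_1]\lesssim\varepsilon^2\mathcal C/m^2.
$$
This settles the cases $\beta=1$ and $\beta,\theta>1$.

If $\theta=1$, take $m=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$ and place the hierarchy in the outer variable:
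$$
Y_\ell=\sum_{i\le\min\{\ell,m-1\}}(z/m+2^{-i/2}G_i),\qquad Y=Y_{m-1}.
$$
Set $\pi(y)=y$, $X(y)=X_k(y)=\Delta_0X(y)=y+1$, and $\Delta_kX=0$ for $k\ge1$. Both assumptions hold, with $Z=1$ and $U_0=z+1$. Inner calls carry no information. The same calculation, applied to the outer calls, gives $\mathcal C\gtrsim m^2\varepsilon^{-2}$. This also settles the middle case of Theorem 3.6.

**Without the margin condition.** In (10), take $\pi=0$ and $n\ge1/\varepsilon$. For $b\in\{0,1\}$ and $1\le j\le J$, let
$$
J=\lfloor\tfrac14\log_2(1/\varepsilon)\rfloor,\qquad s_j=2^{-j}\sqrt\varepsilon,\qquad w_{b,j}=\tfrac14+32b\varepsilon/s_j.
$$
Since $s_j\ge\varepsilon^{3/4}$, we have $w_{b,j}\in[\frac14,\frac12]$ for small $\varepsilon$.

Under distribution $b$, draw the values $z(y)$ independently as follows. Choose $j$ uniformly. With probability $w_{b,j}$, set $z(y)=\pm s_j$ with a fair sign, and otherwise set $z(y)=0$. Then $U_0=n^{-1}\sum_yz(y)^+$ has variance at most $\varepsilon/n\le\varepsilon^2$, and its two means differ by $16\varepsilon$.

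By (11), $\mathsf P_b$ has density $\prod_yR_y^{(b)}$, where
$$
R^{(b)}_y=\frac1J\sum_j(1-w_{b,j}+w_{b,j}R_{y,j}),\qquad R_{y,j}=\cosh(s_jH_y)e^{-s_j^2I_y/2}.
$$
Let $\mathsf E_y$ denote expectation when $z(y)=0$ and the other values are drawn from distribution $0$. Relative to this law, $\mathsf P_0$ has density $R_y^{(0)}$. Moreover, $\mathsf E_y[R_y^{(b)}]=1$ for both values of $b$. From $\log x\le x-1$ we get
$$
\mathrm{KL}(\mathsf P_0\|\mathsf P_1)=\sum_y\mathsf E_y\Big[R_y^{(0)}\log\frac{R_y^{(0)}}{R_y^{(1)}}\Big]\le\sum_y\mathsf E_y\Big[\frac{(R_y^{(1)}-R_y^{(0)})^2}{R_y^{(1)}}\Big].
$$
Here
$$
R_y^{(1)}-R_y^{(0)}=\frac{32\varepsilon}J\sum_j\frac{R_{y,j}-1}{s_j},\qquad R_y^{(1)}\ge\frac1{4J}\sum_j(1+R_{y,j}).
$$
When $z(y)=0$, the increments of $H_y$ are conditionally centred Gaussian variables whose variances are the increments of $I_y$. Applying Cauchy–Schwarz, Lemma A.2 and (9), in that order, gives
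$$
\begin{aligned}
\mathrm{KL}(\mathsf P_0\|\mathsf P_1)
&\lesssim\frac{\varepsilon^2}J\sum_{y,j}s_j^{-2}\,\mathsf E_y\Big[\frac{(R_{y,j}-1)^2}{1+R_{y,j}}\Big]\\
&\lesssim\frac{\varepsilon^2}J\sum_{y,j}\mathsf E_y\big[\min\{s_j^2I_y^2,s_j^{-2}\}\big]
\lesssim\frac{\varepsilon^2}J\sum_y\mathsf E_y[I_y].
\end{aligned}
$$
Since $R_y^{(0)}\ge3/4$, we have $\mathsf E_y[I_y]\le\frac43\mathsf E_{\mathsf P_0}[I_y]$. Lemma 4.1 and (11) now give $\mathcal C\gtrsim\varepsilon^{-2}m^2J$. This has order $\varepsilon^{-2}|\log\varepsilon|^3$ if $\beta=1$, and $\varepsilon^{-2}|\log\varepsilon|$ if $\beta>1$. ∎

**Remark 4.3.** The problems (10) have Gaussian noise and satisfy $|\mathsf E[\Delta_iX(y)]|\le2^{-i}$. So, without a margin condition, neither higher moments nor first-order weak convergence can remove the third logarithm.

## 5 Several Exercise Dates

Fix $T\ge2$. Let $S_0\in\mathbb R^d$ be deterministic and let $S_t=\Psi_t(S_{t-1})$ for random maps $\Psi_1,\dots,\Psi_T$. Given Lipschitz payoffs $\pi_t$, define
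$$
V_T=\pi_T,\qquad U_t(y)=\mathsf E[V_{t+1}(\Psi_{t+1}(y))],\qquad V_t=\max\{U_t,\pi_t\}\quad(1\le t<T).
$$
The target is $U_0=\mathsf E[V_1(S_1)]$. In this section $Z_t=U_t(S_t)-\pi_t(S_t)$, and constants may also depend on $T$, $S_0$ and the payoffs.

**Assumption 5.1.** Each $\Psi_t$ has approximations $\Psi_{t,k}$, and the families $(\Psi_t,\Psi_{t,0},\Psi_{t,1},\dots)$ are independent over $t$. A pair $(\Psi_{t,k}(y),\Psi_{t,k-1}(y'))$ can be sampled at cost $O(2^k)$. For some $q>2$, $\gamma\ge1$ and $a,\nu>0$, we have $\|\Psi_t(0)\|_q\le a$ and
$$
\begin{aligned}
\|\Psi_t(y)-\Psi_t(y')\|_q&\le a|y-y'|,\\
\|\Psi_{t,k}(y)-\Psi_t(y)\|_q&\le a(1+|y|)2^{-\gamma k/2},\\
\mathsf P[|Z_t|\le x]&\le ax^\nu\qquad(x>0,\ 1\le t<T).
\end{aligned}
$$

For an autonomous SDE with globally Lipschitz coefficients, the Euler–Maruyama scheme satisfies the moment conditions with $\gamma=1$ [13].

Under Assumption 5.1, backward induction shows that $U_t$ and $V_t$ are Lipschitz. Forward induction shows that the paths $S_{t,\ell}=\Psi_{t,\ell}(S_{t-1,\ell})$, started at $S_0$, satisfy
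$$
\|S_{t,\ell}\|_q\lesssim1,\qquad\|S_{t,\ell}-S_t\|_q\lesssim2^{-\gamma\ell/2}. \tag{12}
$$

We begin with a plain recursive estimator. Put $\widehat V_{T,\ell}=\pi_T$ and, for $t<T$, put $\widehat V_{t,\ell}=\max\{\widehat U_{t,\ell},\pi_t\}$, where
$$
\widehat U_{t,\ell}(y)=\sum_{k=0}^\ell2^{k-\ell}\sum_{i=1}^{2^{\ell-k}}\Big[\widehat V_{t+1,k}(\Psi_{t+1,k}(y))-\widehat V_{t+1,k-1}(\Psi_{t+1,k-1}(y))\Big]^{(i)}.
$$
The brackets are sampled independently, and the second term is omitted when $k=0$. Within a bracket, the two maps share their noise and the recursive estimates use fresh noise. With $v_{t,\ell}(y)=\mathsf E[\widehat V_{t,\ell}(y)]$, telescoping gives
$$
\mathsf E[\widehat U_{t,\ell}(y)]=\mathsf E[v_{t+1,\ell}(\Psi_{t+1,\ell}(y))]. \tag{13}
$$

**Lemma 5.2.** The estimator $\widehat U_{t,\ell}(y)$ costs $\lesssim(\ell+1)^{T-t}2^\ell$ and satisfies
$$
\|\widehat U_{t,\ell}(y)-U_t(y)\|_q\lesssim(1+|y|)(\ell+1)^{T-t}2^{-\ell/2}.
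$$
The same bounds hold for $\widehat V_{t,\ell}(y)$ as an estimator of $V_t(y)$.

*Proof.* We use backward induction, starting from the exact estimator $\widehat V_{T,\ell}$. Suppose the claim holds at date $t+1$. Since $V_{t+1}$ is Lipschitz,
$$
\|\widehat V_{t+1,k}(\Psi_{t+1,k}(y))-V_{t+1}(\Psi_{t+1}(y))\|_q\lesssim(1+|y|)(k+1)^{T-t-1}2^{-k/2}.
$$
With $k=\ell$, this bounds the bias, by (13). It also bounds the $L^q$ norm of the $k$th bracket; for $k=0$ we use the linear growth of $V_{t+1}$. Inequality (4) now gives the error bound. The cost is $\lesssim\sum_{k\le\ell}2^{\ell-k}(k+1)^{T-t-1}2^k$. Finally, taking the maximum with $\pi_t(y)$ does not increase the error. ∎

The logarithmic factors in Lemma 5.2 grow with $T$. We confine them to a correction that is rarely nonzero.

Fix $\ell\ge1$ and sample coupled paths at levels $\ell$ and $\ell-1$. For $t<T$ and $i\in\{\ell-1,\ell\}$, use fresh noise to form
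$$
\widetilde Z_t=\widehat U_{t,\lfloor\ell/2\rfloor}(S_{t,\ell})-\pi_t(S_{t,\ell}),\qquad\widehat Z_{t,i}=\widehat U_{t,i}(S_{t,i})-\pi_t(S_{t,i}).
$$
Let $\delta_t=\mathbf 1\{\widetilde Z_t>0\}$. Let $\tau$ be the first $t<T$ with $\delta_t=0$, or $T$ if there is none. With $R_{t,i}=\widehat Z_{t,i}^+-\delta_t\widehat Z_{t,i}$, define
$$
A_\ell=\pi_\tau(S_{\tau,\ell})-\pi_\tau(S_{\tau,\ell-1}),\qquad B_\ell=\sum_{t=1}^{T-1}\mathbf 1_{\tau\ge t}(R_{t,\ell}-R_{t,\ell-1}).
$$
At level zero, set $A_0=\widehat V_{1,0}(S_{1,0})$ and $B_0=0$.

**Theorem 5.3.** Under Assumption 5.1, $U_0$ can be estimated with RMS error $\varepsilon$ at cost $\lesssim\varepsilon^{-2}$ if $\gamma>1$, and at cost $\lesssim\varepsilon^{-2}|\log\varepsilon|^2$ if $\gamma=1$.

*Proof.* Let $\mathcal F_t$ be generated by the path noise up to date $t$ and by $\widetilde Z_1,\dots,\widetilde Z_t$. By the definition of $v_{t,i}$ and (13),
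$$
v_{t,i}(S_{t,i})=(1-\delta_t)\pi_t(S_{t,i})+\delta_t\mathsf E[v_{t+1,i}(S_{t+1,i})\mid\mathcal F_t]+\mathsf E[R_{t,i}\mid\mathcal F_t].
$$
Multiply by $\mathbf 1_{\tau\ge t}$, take expectations and sum over $t<T$. This gives
$$
F_i:=\mathsf E[v_{1,i}(S_{1,i})]=\mathsf E\Big[\pi_\tau(S_{\tau,i})+\sum_{t=1}^{T-1}\mathbf 1_{\tau\ge t}R_{t,i}\Big],
$$
a version of the performance difference identity of [12]. Hence $\mathsf E[A_\ell+B_\ell]=F_\ell-F_{\ell-1}$ and $\mathsf E[A_0]=F_0$. By Lemma 5.2 and (12), $F_\ell\to U_0$.

Both terms of $A_\ell$ use the same date $\tau$, so (12) gives $\mathsf E[A_\ell^2]\lesssim2^{-\gamma\ell}$. Sampling $A_\ell$ needs only the two paths and the estimates $\widetilde Z_t$. Its cost is $\lesssim2^\ell+(\ell+1)^T2^{\ell/2}\lesssim2^\ell$.

For $B_\ell$, let
$$
\mathcal E_t=|\widehat Z_{t,\ell}-Z_t|+|\widehat Z_{t,\ell-1}-Z_t|,\qquad\mathcal E'_t=\mathcal E_t+|\widetilde Z_t-Z_t|.
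$$
Lemma 5.2 and (12) give $\|\mathcal E_t\|_q\lesssim(\ell+1)^T2^{-\ell/2}$ and $\|\mathcal E'_t\|_q\lesssim(\ell+1)^T2^{-\ell/4}$. If $|Z_t|>\mathcal E_t'$, all three estimates have the same sign and $R_{t,\ell}=R_{t,\ell-1}=0$. Since $z\mapsto z^+-\delta_tz$ is 1-Lipschitz, it follows that
$$
|R_{t,\ell}-R_{t,\ell-1}|\le\mathcal E_t\mathbf 1_{|Z_t|\le\mathcal E'_t}.
$$
By Lemmas 3.1 and 5.2,
$$
\begin{aligned}
\mathsf E[B_\ell^2]&\lesssim(\ell+1)^{(2+c)T}2^{-(1+c/4)\ell}\lesssim2^{-(1+c/8)\ell},\\
\mathrm{Cost}(B_\ell)&\lesssim(\ell+1)^T2^\ell\lesssim2^{(1+c/16)\ell}.
\end{aligned}
$$
Apply Lemma 2.3 separately to $\sum_\ell\mathsf E[A_\ell]$ and $\sum_\ell\mathsf E[B_\ell]$, each with error $\varepsilon/2$. The first sum has the stated cost, and the second costs $\lesssim\varepsilon^{-2}$. ∎

## 6 Conclusion

Under the hypotheses of Haji-Ali and Spence, the nested problem (1) can be solved at the same order of cost as a single MLMC expectation. When $\beta=1$, a third logarithm is necessary and sufficient once the margin condition is dropped, and second moments are then enough. Under a margin condition, the power of the logarithm does not grow with the number of exercise dates.

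The lower bounds are worst-case statements about algorithms that use the given samplers. They do not exclude faster methods for a particular SDE. The constants in Section 3.2 have not been optimised, and the estimators have not been tested numerically. We have not determined the optimal cost under a margin condition with only second moments, or for several dates without a margin condition.

## A General Probabilistic Results

The first result, used in Lemma 3.4, follows from Lindeberg's replacement argument.

**Lemma A.1.** Let $W=\sum_i\xi_i$ be a finite sum of independent, integrable, centred variables. Then
$$
\Big|\mathsf E[\Phi(W)]-\frac12\Big|\le\sum_i\mathsf E\big[\min\{|\xi_i|,|\xi_i|^3\}\big].
$$

*Proof.* Since $0\le\Phi'\le1/2$ and $|\Phi'''|\le1$, the mean value theorem and Taylor's theorem give
$$
|\Phi(w+x)-\Phi(w-x)-2x\Phi'(w)|\le\min\{|x|,|x|^3\}.
$$
Replace the variables $\xi_i$ by $-\xi_i$ one at a time. At each step the linear term has mean zero, by independence. So $|\mathsf E[\Phi(W)]-\mathsf E[\Phi(-W)]|$ is at most the stated sum. Finally, $\Phi(-W)=1-\Phi(W)$. ∎

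The second result, used in Theorem 4.2, plays the role of the adaptive information bound for coin flips in [15, Lemma 2].

**Lemma A.2.** Consider a martingale started at zero, with a bounded number of steps. Suppose its increments are conditionally centred Gaussian with predictable variances. Let $H$ be its final value and let $I$, assumed bounded, be the sum of these variances. For $s>0$ and $R=\cosh(sH)e^{-s^2I/2}$,
$$
\mathsf E\Big[\frac{(R-1)^2}{1+R}\Big]\le24\,\mathsf E\big[\min\{s^4I^2,1\}\big].
$$

*Proof.* Stop just before the accumulated variance would exceed $s^{-2}$, or at the final step if it never does. This is a stopping time, by predictability. Denote the stopped quantities by $H',I',R'$. Then $I'\le\min\{I,s^{-2}\}$. Optional stopping gives $\mathsf E[R]=\mathsf E[R']=1$ and
$$
\mathsf E[H'^2]=\mathsf E[I'],\qquad\mathsf E[H'^4-6H'^2I'+3I'^2]=0.
$$
By Cauchy–Schwarz, the last identity implies $\mathsf E[H'^4]\le36\,\mathsf E[I'^2]$. Using $\log\cosh x\ge x^2/2-x^4/12$, we obtain
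$$
\mathsf E\big[1-\sqrt{R'}\big]\le-\frac12\mathsf E[\log R']\le\frac{s^4}{24}\mathsf E[H'^4]\le\frac32s^4\,\mathsf E[I'^2].
$$

On $\{I\le s^{-2}\}$ we have $R=R'$. Therefore
$$
1-\sqrt R\le1-\sqrt{R'}+\sqrt{R'}\,\mathbf 1_{I>s^{-2}}.
$$
Also $\sqrt{R'}\le\frac54+(\sqrt{R'}-1)^2$ and $\mathsf E[(\sqrt{R'}-1)^2]=2\,\mathsf E[1-\sqrt{R'}]$. It follows that
$$
\mathsf E\big[1-\sqrt R\big]\le3\,\mathsf E\big[1-\sqrt{R'}\big]+\frac54\mathsf P[I>s^{-2}]\le6\,\mathsf E\big[\min\{s^4I^2,1\}\big].
$$
Finally, $(R-1)^2/(1+R)\le2(\sqrt R-1)^2$, and the right side has mean $4\,\mathsf E[1-\sqrt R]$. ∎
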